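# A Short Lyapunov Proof of Tracking Error Stability for a Space-Fractional Model of Gas Pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tracking design of Ghaffour and Laleg-Kirati rests on the asymptotic stability, in the supremum norm, of the error system $e_t=a(t)\,\partial_xD^\alpha e$, $e_x(0,t)=e(1,t)=0$. Here $D^\alpha$ is the Caputo derivative in space and $0<\alpha\le1$. We give a short, self-contained proof that uses one convexity inequality and one explicit solution. For positive, locally integrable $a$, and strong solutions with bounded initial data, we show that the system is asymptotically stable if and only if $\int_0^\infty a=\infty$. This includes the original setting, in which $a$ has a positive lower bound, and there the decay is exponential. Under the same integral condition, the cascade of the tracking error and observer target systems is also asymptotically stable. The backstepping reductions that lead to these systems are neither used nor reproved.

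**Key words.** Reference tracking, fractional systems, Caputo flux, Lyapunov functional, asymptotic stability.

## 1. Introduction

In output regulation by backstepping, a change of coordinates turns the tracking problem into a stability problem for an error system. For parabolic equations, this last problem is usually settled with a Lyapunov functional.

Ghaffour and Laleg-Kirati [3] brought this approach to a space-fractional partial differential equation (FPDE) for the gas pressure in fractured media. Their main result, [3, Theorem 6.5], states that the tracking error system is asymptotically stable in the supremum norm. They regard Lyapunov theory as inapplicable, so they write the error as a convolution with a Green function on the whole line and estimate its Fourier transform. That representation does not retain the boundary conditions. For example, if $\alpha=1$ and the initial state is nonnegative and nonzero, the convolution is positive at $x=1$.

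The same operator has been studied on bounded intervals by other methods. Ryszewska [7] proved that it is coercive, up to sign, and generates an analytic semigroup on $L^2$ under the present boundary conditions. This yields decay for large times, by way of fractional Sobolev spaces and resolvent estimates, but it does not by itself control the supremum norm near $t=0$. Baeumer, Kovács and Sankaranarayanan [1] constructed Feller semigroups for such operators by approximation with finite Markov chains.

The closest results to ours are the maximum principles of Namba and Rybka [5] and Ryszewska [8], reviewed by Roscani, Rybka and Venturato [6]. The first concerns viscosity solutions with Dirichlet data. The pointwise version [6, Theorem 2.5 and Proposition 2.6] requires continuity up to $t=0$. It also requires additional interior smoothness, which in [8] takes a separate regularity argument. The continuity requirement matters here, because the initial error in [3] need not vanish at $x=1$.

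In this paper, we show that a Lyapunov argument does apply and avoids all of these steps. We write the Caputo flux as an average of first-order filters, and for each filter the required inequality is one integration by parts. Comparison with an explicit solution then gives stability and convergence together. The complete proof consists of Lemmas 2.2, 4.1 and 4.2 and Theorem 5.1. It applies to strong solutions with bounded initial data whenever the permeability is positive and locally integrable, with infinite integral. We also show that the last condition cannot be dropped.

The ingredients have known origins. Convex truncation is Stampacchia's method; see Zheng and Zhu [10] for its use in control. Writing a fractional kernel as a mixture of exponentials is the diffusive representation of Montseny [4]. Convex entropy inequalities for this operator on the whole line appear in Cuesta and Diez [2]. Barriers built from $1-x^{1+\alpha}$ and a term linear in time appear in the existence proof of [5]. Our contribution is the short proof of the inequality on the interval and the stability proof built on it.

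Sections 2 and 3 give the notation and the problem. Section 4 proves the comparison principle, and Section 5 proves the main theorem and a version with inputs. Section 6 treats the decay rate and the output of the error system. Section 7 treats the cascade with the observer target system.

## 2. Fractional Calculus Preliminaries

This section collects the few facts that we need. Throughout, $0<\alpha\le1$, functions are real valued, and norms are taken over the space interval.

**Definition 2.1.** For $\beta>0$ and $f\in L^1(0,1)$, let
$$
\mathcal J^\beta f(x)=\frac1{\Gamma(\beta)}\int_0^x(x-y)^{\beta-1}f(y)\,dy,\qquad \mathcal J^0f=f .
$$
The Caputo derivative of an absolutely continuous function $v$ is $D^\alpha v=\mathcal J^{1-\alpha}v'$. We write $v\in\mathcal D$ if both $v$ and the flux $D^\alpha v$ are absolutely continuous on $[0,1]$, and we then set $\mathcal Av=(D^\alpha v)'$.

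Euler's beta integral gives $\mathcal J^\beta\mathcal J^\gamma=\mathcal J^{\beta+\gamma}$ and
$$
\mathcal J^{1-\alpha}x^{\alpha-1}=\Gamma(\alpha),\qquad D^\alpha x^{1+\alpha}=\Gamma(2+\alpha)\,x. \tag{2.1}
$$

**Lemma 2.2.** *If $v\in\mathcal D$, then $\mathcal J^{1-\alpha}|v'|$ is bounded. If also $v'(0)=0$, then $D^\alpha v(0)=0$.*

*Proof.* Put $F=D^\alpha v$. Applying $\mathcal J^\alpha$ to $F=F(0)+\mathcal J^1F'$ gives
$$
v(x)-v(0)=\frac{F(0)\,x^\alpha}{\Gamma(1+\alpha)}+\mathcal J^{1+\alpha}F'(x). \tag{2.2}
$$
Differentiating and using (2.1), we get $\mathcal J^{1-\alpha}|v'|\le|F(0)|+\|F'\|_1$. The last term of (2.2) is $o(x^\alpha)$ as $x\to0$, so $v'(0)=0$ forces $F(0)=0$. ∎

## 3. Problem Statement

Let $a(t)=k(t)/(C\mu)$, where $C,\mu>0$ are constants and the permeability $k$ is positive and locally integrable on $[0,\infty)$. The tracking error system of [3] is
$$
\begin{cases}
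e_t=a(t)\,\mathcal Ae, & 0<x<1,\ t>0,\\
e_x(0,t)=0,\quad e(1,t)=0,\\
e(\cdot,0)=e_0.
\end{cases}\tag{3.1}
$$
We measure time by
$$
\tau(t)=\Gamma(2+\alpha)\int_0^ta(s)\,ds .
$$
No solution class is specified in [3]. We use the following one.

**Definition 3.1.** A continuous function $w$ on $[0,1]\times(0,\infty)$ is *admissible* if:

1. $w(\cdot,t)\in\mathcal D$ for almost every $t$;
2. the weak derivative $w_t$ is integrable on $[0,1]\times[t_1,t_2]$ whenever $0<t_1<t_2$;
3. $w(\cdot,t)$ has a limit $w(\cdot,0)$ in $L^1(0,1)$ as $t\to0$.

A *(strong) solution* is an admissible function that satisfies the initial and boundary conditions, and satisfies the equation almost everywhere.

This class contains the classical solutions. It also allows initial data that are discontinuous or incompatible with the boundary conditions.

**Definition 3.2.** As in [3], a system is *stable in $L_\infty$* if, for every $\epsilon>0$, all solutions with sufficiently small initial supremum norm have supremum norm at most $\epsilon$ at all times. It is *asymptotically stable* if, in addition, all solutions with sufficiently small initial norm tend to zero in that norm.

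**Remark 3.3.** Existence is not used below, but it is known. For $\alpha<1$, the operator $\mathcal A$ with domain $\{v:\ v'\in\mathcal J^\alpha(L^2),\ v(1)=0\}$ generates an analytic semigroup $S$ on $L^2(0,1)$ [7, Proposition 3 and Theorem 2]. For $\alpha=1$, take the heat semigroup. Then $e(\cdot,t)=S(\int_0^ta)e_0$ solves (3.1) for every bounded $e_0$. Indeed, analyticity makes $\mathcal Ae$ continuous for $t>0$, so $e_x=\mathcal J^\alpha\mathcal Ae$ is continuous and vanishes at $x=0$.

## 4. Comparison Principle for the Space FPDE

In this section, we show that $\int_0^1\Phi(w)\,dx$ is a Lyapunov functional, where
$$
\Phi(r)=r_+-\arctan r_+,\qquad r_+=\max\{r,0\}.
$$
We use only that $\Phi$ is convex, Lipschitz and $C^2$, vanishes for $r\le0$, and is positive for $r>0$.

### 4.1. A convexity inequality

**Lemma 4.1.** *If $v\in\mathcal D$ and $v(1)\le0$, then*
$$
\int_0^1\big(\Phi'(v)\big)'\,D^\alpha v\,dx\ge0. \tag{4.1}
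$$

*Proof.* For $\alpha=1$ the integrand is $\Phi''(v)(v')^2\ge0$. Let $\alpha<1$. For $s>0$, define $m$ by
$$
v(x)-m(x)=\int_0^x\exp(-s(x-y))\,v'(y)\,dy .
$$
Then $m(0)=v(0)$ and $m'=s(v-m)$. Since $\Phi'$ is nondecreasing, it follows that $\Phi'(v)m'\ge\Phi'(m)m'$. Integrating by parts and using $\Phi(v(1))=\Phi'(v(1))=0$, we obtain
$$
\int_0^1\big(\Phi'(v)\big)'(v-m)\,dx=\int_0^1\Phi'(v)(m'-v')\,dx\ \ge\ \big[\Phi(m)-\Phi(v)\big]_0^1=\Phi(m(1))\ge0 .
$$
Multiply by $s^{\alpha-1}$ and integrate over $s>0$. Since $\int_0^\infty\exp(-sz)s^{\alpha-1}ds=\Gamma(\alpha)z^{-\alpha}$ for $z>0$, the left side becomes $\Gamma(\alpha)\Gamma(1-\alpha)$ times the integral in (4.1). Fubini's theorem applies because $(\Phi'(v))'$ is integrable and $\mathcal J^{1-\alpha}|v'|$ is bounded by Lemma 2.2. ∎

### 4.2. Comparison and uniqueness

**Lemma 4.2.** *Let $w$ be admissible, with $w(\cdot,0)\le0$. Suppose that, for almost every $t\in(0,T)$,*
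$$
w_t\le a(t)\mathcal Aw,\qquad w(1,t)\le0,\qquad\text{and either }\ D^\alpha w(0,t)=0\ \text{ or }\ w(0,t)\le0 .
$$
*Then $w\le0$ on $[0,1]\times(0,T]$.*

*Proof.* The function $W(t)=\int_0^1\Phi(w(x,t))\,dx$ is locally absolutely continuous for $t>0$, and $W(0+)=0$ because $\Phi$ is Lipschitz. The product $\Phi'(w)D^\alpha w$ vanishes at both endpoints. Hence, by $\Phi'\ge0$ and Lemma 4.1, for almost every $t\in(0,T)$,
$$
W'(t)\le a(t)\int_0^1\Phi'(w)\,\partial_xD^\alpha w\,dx=-a(t)\int_0^1\partial_x\big(\Phi'(w)\big)\,D^\alpha w\,dx\le0 .
$$
Thus $W=0$ on $(0,T]$, which means that $w\le0$. ∎

Applied to the difference of two solutions, with both signs, Lemmas 2.2 and 4.2 give uniqueness for (3.1).

## 5. Stability Conditions

We now prove the main theorem, show that its condition on $k$ is necessary, and then add inputs.

### 5.1. The tracking error system

**Theorem 5.1.** *Let $0<\alpha\le1$, and let $k$ be positive and locally integrable. Every solution of (3.1) with bounded $e_0$ satisfies*
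$$
|e(x,t)|\le\|e_0\|_\infty\,\min\Big\{1,\ \frac{1-x^{1+\alpha}}{\tau(t)}\Big\},\qquad 0\le x\le1,\ t>0. \tag{5.1}
$$
*In particular, if $\int_0^\infty k=\infty$, then (3.1) is asymptotically stable in $L_\infty$, and every such solution tends to zero uniformly. The same conclusions hold if $e_x(0,t)=0$ is replaced by $e(0,t)=0$.*

*Proof.* Fix $T>0$ and put $N=\|e_0\|_\infty$. For $0\le c\le N/\tau(T)$, let
$$
B(x,t)=N-c\,\tau(t)+c\,(1-x^{1+\alpha}). \tag{5.2}
$$
By (2.1), $B_t=a\mathcal AB$ and $D^\alpha B(0,t)=0$. Moreover, $B(\cdot,0)\ge N$, and $B\ge0$ for $t\le T$.

The functions $w=\pm e-B$ therefore satisfy the hypotheses of Lemma 4.2. At $x=0$, the condition $e_x(0,t)=0$ gives $D^\alpha w(0,t)=0$ by Lemma 2.2, while $e(0,t)=0$ gives $w(0,t)\le0$. Hence $|e(x,T)|\le B(x,T)$. The choices $c=0$ and $c=N/\tau(T)$ give (5.1). ∎

This proves [3, Theorem 6.5] and its Dirichlet counterpart [3, Theorem 6.10]. Those statements list no condition on $k$, but their proofs invoke a limit from the proof of [3, Theorem 5.1], where $k\ge k_0>0$. Positivity of $k$ alone is not enough. For (3.1), our condition is the weakest possible.

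**Proposition 5.2.** *If $\int_0^\infty k<\infty$, then (3.1) is not asymptotically stable.*

*Proof.* Let $E(z)=\sum_{n\ge0}z^n/\Gamma(1+n(1+\alpha))$ be the Mittag-Leffler function of order $1+\alpha$. For $\alpha=1$, $E(-r)=\cos\sqrt r$. For $\alpha<1$, $rE(-r)\to1/\Gamma(-\alpha)<0$ as $r\to\infty$ [9, Theorem 1.4]. Since $E(0)=1$, in both cases there is $\lambda>0$ with $E(-\lambda)=0$.

Put $\varphi(x)=E(-\lambda x^{1+\alpha})$. Then $\varphi'(0)=\varphi(1)=0$, and termwise differentiation gives $\mathcal A\varphi=-\lambda\varphi$. For every $\delta>0$, the function $\delta\varphi(x)\exp(-\lambda\int_0^ta)$ solves (3.1) and does not tend to zero. ∎

### 5.2. Source terms and boundary inputs

**Theorem 5.3.** *Let $v$ solve $v_t=a\mathcal Av+g$, $v_x(0,t)=0$, with bounded initial state $v_0$. Suppose that $|v(1,t)|\le b$ and $|g(x,t)|\le a(t)h(x)$, where $h\in L^1(0,1)$. Then, for $t>0$,*
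$$
\|v(\cdot,t)\|_\infty\le\|v_0\|_\infty\min\Big\{1,\frac1{\tau(t)}\Big\}+b+\frac{\|h\|_1}{\Gamma(1+\alpha)} .
$$

*Proof.* Let $\psi(x)=\mathcal J^{1+\alpha}h(1)-\mathcal J^{1+\alpha}h(x)$. Then $0\le\psi\le\|h\|_1/\Gamma(1+\alpha)$ and $D^\alpha\psi=-\mathcal J^1h$. Thus $\psi\in\mathcal D$, its flux vanishes at $0$, and $\mathcal A\psi=-h$. Apply Lemma 4.2 to $\pm v-B-b-\psi$, where $B$ is given by (5.2) with $N=\|v_0\|_\infty$, and choose $c$ as before. ∎

The next corollary contains the boundedness result [3, Theorem 5.1], without its separability assumption. As in [3], $\rho>0$ is the density and $Q$ is the production flow.

**Corollary 5.4.** *Let $P$ solve $P_t=a\mathcal AP+Q/(C\rho)$ on $(0,L)$, with $P_x(0,t)=0$, $P(L,t)=u(t)$ and integrable initial state. Suppose that $k\ge k_0>0$, that $u$ is bounded and $C^1$, and that $|Q(x,t)/(C\rho)-u'(t)|\le q(x)$ with $q\in L^1(0,L)$. Then*
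$$
\limsup_{t\to\infty}\|P(\cdot,t)\|_\infty\le\sup|u|+\frac{C\mu L^\alpha\|q\|_1}{k_0\,\Gamma(1+\alpha)} .
$$

*Proof.* The function $v(x,t)=P(Lx,t+1)-u(t+1)$ has a continuous initial state. Apply Theorem 5.3 to it, with coefficient $L^{-1-\alpha}a(t+1)$, $b=0$ and $h(x)=C\mu L^{1+\alpha}q(Lx)/k_0$. ∎

## 6. Reference Tracking Process

In this section, we obtain a decay rate and estimate the output of the error system. In [3], this output is the value at $x=1$ of an inverse Volterra transformation of $e_x$. It therefore has the form
$$
\eta(t)=e_x(1,t)+\int_0^1\ell(y)\,e_x(y,t)\,dy .
$$
Here $\ell(y)=K(1,y)+\int_y^1\ell(\xi)K(\xi,y)\,d\xi$, where $K$ is the $C^2$ backstepping kernel, so $\ell\in C^1[0,1]$. The bound (5.1) controls $\eta$ because it vanishes at $x=1$.

**Theorem 6.1.** *Under the assumptions of Theorem 5.1,*
$$
\|e(\cdot,t)\|_\infty\le2^{1-\tau(t)/2}\|e_0\|_\infty . \tag{6.1}
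$$
*If $\ell\in C^1[0,1]$, $\tau(t)\ge2$ and $e_x(1,t)$ exists, then*
$$
|\eta(t)|\le\big(2+|\ell(0)|+\|\ell'\|_1\big)\,2^{1-\tau(t)/2}\|e_0\|_\infty . \tag{6.2}
$$
*Both bounds decay exponentially in $t$ when $k\ge k_0>0$.*

*Proof.* Theorem 5.1 can be restarted at any time. It shows that $\|e(\cdot,t)\|_\infty$ is nonincreasing, and is at least halved whenever $\tau$ increases by $2$. This gives (6.1).

Next, restart at the time $t_0$ with $\tau(t_0)=\tau(t)-2$. Divide (5.1) by $1-x$ and let $x\to1$ to get
$$
|e_x(1,t)|\le\frac{1+\alpha}2\,\|e(\cdot,t_0)\|_\infty\le2^{2-\tau(t)/2}\|e_0\|_\infty .
$$
Finally, $\int_0^1\ell e_x\,dy=-\ell(0)e(0,t)-\int_0^1\ell'e\,dy$, and (6.2) follows from (6.1). ∎

## 7. Observer Based Output Regulation

In the proof of [3, Theorem 8.1], the closed loop is rewritten as a cascade of the observer target state $Z$ and the tracking error $e$:
$$
\begin{cases}
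Z_t=a(t)\mathcal AZ,\qquad Z_x(0,t)=Z(1,t)=0,\\[2pt]
e_t=a(t)\mathcal Ae,\qquad\ \ e_x(0,t)=0,\\[2pt]
e(1,t)=\displaystyle\int_0^1K(1,y)\Big(Z(y,t)+\int_0^y\bar R(y,\xi)Z(\xi,t)\,d\xi\Big)dy .
\end{cases}\tag{7.1}
$$
Here $\bar R$ is the inverse observer kernel. Since $e(1,t)$ need not vanish, we use Theorem 5.3 for the second equation.

**Theorem 7.1.** *Let $K$ and $\bar R$ be bounded, and let $k$ be positive and locally integrable with $\int_0^\infty k=\infty$. Then (7.1) is asymptotically stable in $L_\infty$, and every solution with bounded initial data tends to zero uniformly.*

*Proof.* By Theorem 5.1, $\|Z(\cdot,t)\|_\infty$ is nonincreasing and tends to zero. Also, $|e(1,t)|\le\kappa\|Z(\cdot,t)\|_\infty$ with $\kappa=\sup|K|\,(1+\sup|\bar R|)$. Theorem 5.3, started at $t_0\ge0$, gives for $t>t_0$
$$
\|e(\cdot,t)\|_\infty\le\|e(\cdot,t_0)\|_\infty\min\Big\{1,\frac1{\tau(t)-\tau(t_0)}\Big\}+\kappa\|Z(\cdot,t_0)\|_\infty .
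$$
The choice $t_0=0$ proves stability. Letting $t\to\infty$ and then $t_0\to\infty$ proves convergence. ∎

**Remark 7.2.** Theorems 6.1 and 7.1 concern the error systems as displayed. We do not claim that these systems are equivalent to the original plant and adaptive observer of [3], and that step needs care. For $\alpha<1$, (2.2) shows that every finite slope at $x=0$ gives zero flux there; compare [6, Proposition 2.2]. By Lemma 4.2, a strong solution with finite slope at $x=0$ is then determined by its initial state, its source and its values at $x=1$. A boundary disturbance $P_x(0,t)=d_2(t)$ therefore cannot be prescribed independently in this class.

## Conclusion

For $0<\alpha\le1$ and a positive, locally integrable permeability, the tracking error system of [3] is asymptotically stable in the supremum norm exactly when the permeability has infinite integral. The stability proof needs only a convex Lyapunov functional and the explicit solution (5.2). A natural next step is to formulate the boundary disturbance in terms of the fractional flux and to revisit the observer design in that setting.
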